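\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Logarithmically Many Filters are Necessary and Sufficient for Democracy in the Proportional Regime}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{compressive sensing} (CS), an $M\times N$ matrix is called \emph{democratic} if it keeps the restricted isometry property (RIP) of order $K$ when any $D$ of its rows are erased. Gaussian matrices are democratic even when $K$, $D$, and $M$ are all proportional to $N$. In this report we ask how far this extends to systems that sample the outputs of $L$ time-invariant filters. Fix the isometry constant. We prove that for any filters, any gains, and any sampling times within the signal window, democracy forces $L\ge c\min\{K/N,D/M\}^{10/3}\log N$. Conversely, $O(\log M)$ random filters yield a democratic matrix whenever $C(K\log(eN/K)+D)\le M\le N$. Hence $\Theta(\log N)$ filters are necessary and sufficient when $M$ is in this range and $K$ and $D$ are proportional to $N$. We also show that every Toeplitz matrix with $N/M$ above a constant needs $M\ge cK(\log M)^{3/10}$ to satisfy the RIP, even without erasures.
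\end{abstract}

\section{Introduction}

A CS system acquires a signal $x\in\R^N$ through $M$ linear measurements $y=\Phi x$. If $x$ is $K$-sparse, i.e., has at most $K$ nonzero entries, then a random $\Phi$ with $O(K\log(eN/K))$ rows permits stable recovery. It is often useful for this guarantee to survive the loss of some measurements, for instance those that saturate a quantizer~\cite{LBDB}. We recall the RIP~\cite{CT} and the notion of democracy studied by Davenport, Laska, Boufounos, and Baraniuk~\cite{DLBB}. Let $\Phi^\Gamma$ denote the submatrix with rows indexed by $\Gamma$.

\begin{definition}
A matrix $\Phi$ has the RIP of order $K$ with constant $\delta\in(0,1)$ if
$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$
for every $K$-sparse $x$. It is $(M-D,K,\delta)$-democratic if $\Phi^\Gamma$ has this property whenever $|\Gamma|\ge M-D$.
\end{definition}

The main theorem of~\cite{DLBB} states that a matrix with independent Gaussian entries is democratic with high probability once $M$ is a large multiple of $(K+D)\log((N+M)/(K+D))$. Later work showed that $D$ can be a fixed fraction of $M$ at every sparsity level~\cite{VX,HX}, and Han and Xu~\cite{HX} found that the largest such fraction has order $\delta/\log(1/\delta)$ for small $\delta$. The case $K=N$ is studied under the name of numerically erasure-robust frames~\cite{FM}.

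The discussion in~\cite{DLBB} contrasts these matrices with uniform oversampling, which tolerates the loss of only a vanishing fraction of its samples. Between the two lie systems that pass the signal through a few filters and sample the outputs~\cite{TWDBB,Rom}. One might hope that a well-designed filter would spread every signal over its samples as evenly as a Gaussian matrix does. To examine this, we use a model that leaves the designer a great deal of freedom. Columns are indexed by $0,\dots,N-1$.

\begin{definition}\label{def:filter}
An $M\times N$ matrix $\Phi$ is an \emph{$(L,n)$-filter matrix} if
\begin{equation}\label{eq:filter}
\phi_{ij}=\sum_{l=1}^L a_{il}\,g_l(t_i-j)
\end{equation}
for some filters $g_l:\Z\to\R$, gains $a_{il}\in\R$, and sampling times $t_i\in\{0,q,\dots,(n-1)q\}$, where $q$ is a positive integer with $nq\le N$.
\end{definition}

In words, $y_i$ is a combination of the $L$ outputs $g_l*x$ at time $t_i$. The choice $n=N$ allows arbitrary times in the signal window. Any selection of rows of a circulant matrix is a $(1,N)$-filter matrix, and a Toeplitz matrix with $M\le N$ is a $(1,M)$-filter matrix. At the other extreme, every matrix is an $(M,1)$-filter matrix.

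The available guarantees for such systems lose several logarithms. One random filter gives the RIP with $O(K\log^2K\log^2N)$ rows~\cite{KMR}, and a similar bound holds for the related block diagonal matrices~\cite{EYRW}. The closest result on lost measurements is that of Zhang, Gan, Ling, and Sun~\cite[Theorem III.1]{ZGLS}. It handles $D$ corrupted samples of a random filter when, in addition, $M$ is a large multiple of $D\log^2D\log^2N$. We know of no earlier lower bound that separates all choices of filters from Gaussian matrices.

In Section~\ref{sec:main} we prove such a bound, together with a construction that matches it in the proportional regime. In that regime the $M$ independent filters of~\cite{DLBB} can be reduced to order $\log N$, and no further. Section~\ref{sec:disc} treats the consequences and the origins of the method, and Section~\ref{sec:thms} proves the supporting theorems. Throughout, $1\le K\le N$, $1\le D<M$, logarithms are natural, and $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$.

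\section{The number of filters needed for democracy}\label{sec:main}

We begin with the lower bound, which is deterministic.

\begin{theorem}\label{thm:lower}
For each $\delta\in(0,1)$ there are $c_1,C_1>0$ such that the following hold for every $(L,n)$-filter matrix $\Phi$.
\begin{enumerate}
\item[(a)] If $\Phi$ is $(M-D,K,\delta)$-democratic, then
\[
L\ge c_1\min\Big\{\frac Kn,\frac DM\Big\}^{10/3}\log n .
\]
\item[(b)] If $N\ge C_1Ln$ and $\Phi$ has the RIP of order $K$ with constant $\delta$, then
\[
L\ge c_1\Big(\frac{K}{Ln}\Big)^{10/3}\log n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is that a system with few filters responds in almost the same way to a large set of tones. From these tones we build a concentrated input whose output is also concentrated. Since $D\le M$ and $K\le\operatorname{rank}\Phi\le Ln$, we may assume that $n\ge4$.

We first record what the RIP says about concentrated vectors. It extends to complex vectors by taking real and imaginary parts. Split $x\in\C^N$ into pieces $x_0,x_1,\dots$ of $K$ entries in order of decreasing magnitude, so that $\sum_{j\ge1}\|x_j\|_2\le\|x\|_1/\sqrt K$. If $\Phi^\Gamma$ has the RIP, we apply its lower bound to $x_0$ and its upper bound to the other pieces to obtain
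\begin{equation}\label{eq:nsp}
\sqrt{1-\delta}\,\|x\|_2\le\|\Phi^\Gamma x\|_2+3\|x\|_1/\sqrt K .
\end{equation}
Removing the $D$ largest entries of any $y\in\C^M$ leaves a vector of norm at most $\|y\|_1/\sqrt D$. Thus in case (a), all $x$ and $y$ satisfy
\begin{equation}\label{eq:unc}
\sqrt{1-\delta}\,\|x\|_2\le\|\Phi x-y\|_2+\|y\|_1/\sqrt D+3\|x\|_1/\sqrt K .
\end{equation}

Next, write $t_i=qs_i$ and call a set of columns $\{j_0+kq:0\le k<n\}$ a \emph{block}. The submatrix $\Psi$ on a block has entries
\begin{equation}\label{eq:block}
\psi_{ik}=\sum_l a_{il}\,g'_l(s_i-k),\qquad 0\le s_i,k<n,
\end{equation}
where $g'_l(t)=g_l(qt-j_0)$. By the RIP, $\|\Psi\|_F^2\le2n$. Let $w$ be the window on $\Z$ proportional to $\max\{0,1-|4k/n-2|\}$ with $\|w\|_2=1$. We define the response $v_\theta\in\C^M$ of the block to a frequency $\theta\in\R/\Z$ by
\begin{equation}\label{eq:resp}
v_\theta(i)=\chi(-\theta s_i)\sum_{k=0}^{n-1}\psi_{ik}\,w(k)\chi(\theta k).
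\end{equation}
Set $Q=\lceil1000/\sqrt{1-\delta}\,\rceil$. Lemma~\ref{lem:resp} gives a subspace $V\subset\C^M$ of dimension at most $QL$, the same for all blocks, with
\begin{equation}\label{eq:V}
\int_0^1\|v_\theta\|_2^2\,d\theta\le72,\qquad
\int_0^1\operatorname{dist}(v_\theta,V)^2\,d\theta\le\frac{1152}{Q^2}.
\end{equation}
Furthermore, if $A\subset\R/\Z$ has measure at least $e^{-b}$ with $b\ge1$, then Theorem~\ref{thm:cube} gives a random sum $f(t)=\sum_m\alpha_m\chi(\theta_mt)$ with fixed frequencies $\theta_m\in A$. Its coefficients are orthogonal random variables, and
\begin{equation}\label{eq:f}
\sum_m\E|\alpha_m|^2=1,\qquad \|wf\|_2^2\ge\frac12\ \text{ always},\qquad
\sup_{t\in\Z}\E|f(t)|\le2\Big(\frac b{\log n}\Big)^{3/20}.
\end{equation}

\emph{Part (a).} Fix one block. By \eqref{eq:V} and Markov's inequality, a set of frequencies of measure at least $1/2$ satisfies $\|v_\theta\|_2\le17$ and $\operatorname{dist}(v_\theta,V)\le68/Q$. The ball of radius $17$ in $V$ has a $(1/Q)$-net with at most $(35Q)^{2QL}$ points. Hence there is a single $v$ with $\|v\|_2\le17$ for which
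\[
A=\{\theta:\|v_\theta-v\|_2\le69/Q\}
\]
has measure at least $e^{-b}$, where $b=1+2QL\log(35Q)$. Take the corresponding $f$. Let $x$ equal $wf$ on the block and zero elsewhere, and let $y_i=f(s_i)v(i)$. Then
\begin{equation}\label{eq:err}
(\Phi x-y)_i=\sum_m\alpha_m\chi(\theta_ms_i)\big(v_{\theta_m}(i)-v(i)\big),
\end{equation}
so orthogonality gives $\E\|\Phi x-y\|_2^2\le(69/Q)^2$. We now take expectations in \eqref{eq:unc}. Using \eqref{eq:f}, $\|w\|_1\le\sqrt n$, and $\|v\|_1\le17\sqrt M$, we find that
\[
\frac{\sqrt{1-\delta}}2\le\sqrt{\frac{1-\delta}2}-\frac{69}Q
\le2\Big(17\sqrt{\frac MD}+3\sqrt{\frac nK}\Big)\Big(\frac b{\log n}\Big)^{3/20}.
\]
Since $b/L$ is bounded in terms of $\delta$, this proves (a).

\emph{Part (b).} Set $C_1=4Q$ and $R=2QL$. There are $q\lfloor N/(nq)\rfloor\ge N/(2n)\ge R$ disjoint blocks. Choose $R$ of them, and let $H_\theta$ be the $M\times R$ matrix whose columns are their responses. Let $P$ be the orthogonal projector onto $V$. By \eqref{eq:V}, on a set of measure at least $1/2$ we have
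\[
\|H_\theta\|_F^2\le288R,\qquad\|(I-P)H_\theta\|_F^2\le4608R/Q^2 .
\]
Fix such a $\theta$. The kernel of $PH_\theta$ has dimension at least $R/2$. Averaging over an orthonormal basis of it yields a unit vector $u_0$ with $\|H_\theta u_0\|_2\le96/Q$.

Round the $2R$ real coordinates of $u_0$, independently and without bias, to adjacent multiples of $1/(Q\sqrt R)$. The result $u$ satisfies $\|u-u_0\|_2\le\sqrt2/Q$ and
\[
\E\|H_\theta(u-u_0)\|_2^2\le\|H_\theta\|_F^2/(2Q^2R)\le(12/Q)^2 .
\]
So some grid point $u$ has $1/2\le\|u\|_2\le2$ and $\|H_\theta u\|_2\le108/Q$. Comparing volumes with the ball of radius $3$ shows that at most $(9Q)^{2R}$ grid points have norm at most $2$. Therefore one such $u$ works for all $\theta$ in a set $A$ of measure at least $e^{-b}$, where now $b=1+2R\log(9Q)$.

Take the corresponding $f$, and let $x$ equal $u_rwf$ on the $r$th block and zero elsewhere. As in \eqref{eq:err}, $(\Phi x)_i=\sum_m\alpha_m\chi(\theta_ms_i)(H_{\theta_m}u)_i$, so $\E\|\Phi x\|_2^2\le(108/Q)^2$. Taking expectations in \eqref{eq:nsp} with all rows present gives
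\[
\frac{\sqrt{1-\delta}}5\le\sqrt{\frac{1-\delta}8}-\frac{108}Q
\le12\sqrt{\frac{2QLn}K}\Big(\frac b{\log n}\Big)^{3/20},
\]
which proves (b).
\end{proof}

We now turn to the construction. Let $N=nq$ and $M=nL$. A \emph{Gaussian filter bank} consists of $L$ independent $N$-periodic filters, each having independent $\mathcal N(0,1/M)$ entries over one period, and each sampled at the times $0,q,\dots,(n-1)q$. It is an $(L,n)$-filter matrix, and for $n=1$ it is the matrix of~\cite{DLBB}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_2\ge1$ with the following property. If $\delta\in(0,1)$,
\begin{equation}\label{eq:M}
M\ge C_2\Big(\frac K{\delta^2}\log\frac{eN}K+\frac D\delta\log\frac{eM}D\Big),
\end{equation}
and $L\ge C_2\delta^{-2}\log(2n)$, then a Gaussian filter bank is $(M-D,K,\delta)$-democratic with probability at least $1-2e^{-\delta^2L/200}$.
\end{theorem}

\begin{proof}
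With suprema over $K$-sparse unit vectors, define
\begin{equation}\label{eq:sig}
\Delta=\sup_x\big|\|\Phi x\|_2-1\big|,\qquad
\sigma=\max_{|\Lambda|\le D}\sup_x\|\Phi^\Lambda x\|_2 .
\end{equation}
For large enough $C_2$, Theorem~\ref{thm:mean} gives $\E\Delta\le\delta/10$ and $\E\sigma\le\sqrt\delta/4$. It also shows that both are $L^{-1/2}$-Lipschitz functions of a standard Gaussian vector. Such a function exceeds its mean by $t$ with probability at most $e^{-t^2L/2}$~\cite[Theorem 5.6]{BLM}. Thus $\Delta\le\delta/5$ and $\sigma^2\le\delta/4$ with the stated probability. On this event, every $K$-sparse unit vector $x$ and every $\Gamma$ with $|\Gamma|\ge M-D$ satisfy
\[
1-\delta\le(1-\delta/5)^2-\delta/4\le\|\Phi^\Gamma x\|_2^2\le(1+\delta/5)^2\le1+\delta .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Suppose that $M\le N$ and that \eqref{eq:M} holds with $4C_2$ in place of $C_2$. Let $L^*$ be the least $L$ for which some $M\times N$ matrix that is an $(L,N)$-filter matrix is $(M-D,K,\delta)$-democratic. Then
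\[
c_1\min\Big\{\frac KN,\frac DM\Big\}^{10/3}\log N\;\le\;L^*\;\le\;2\big\lceil C_2\delta^{-2}\log(2M)\big\rceil .
\]
In particular, $L^*=\Theta(\log N)$ if $\delta$ is fixed and $K/N$ and $D/M$ are bounded away from zero.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound, let $L$ be the smaller of $M$ and $\lceil C_2\delta^{-2}\log(2M)\rceil$, and put $n=\lfloor M/L\rfloor$ and $q=\lceil N/n\rceil$. Then $M/2\le nL\le M$ and $N\le nq<2N$, so Theorem~\ref{thm:upper} applies to a bank of size $nL\times nq$. (If $L=M$, then $n=1$ and the condition on $L$ follows from \eqref{eq:M}.) Deleting surplus columns and adding zero rows preserves robustness to $D$ erasures. Finally, a sample of $g_l$ at a time $t\ge N$ is a sample of $g_l(\cdot+N)$ at time $t-N$, so $2L$ filters suffice.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Oversampling and Toeplitz matrices}

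Suppose that each of $L$ filters is sampled at the full rate, so that $M=LN$, and that all signals must be preserved, so that $K=N$. Uniform oversampling by a factor $L$ is the special case in which the filters are fractional delays. Theorem~\ref{thm:lower}(a) shows that for fixed $\delta$, no choice of filters tolerates an erased fraction above $O((L/\log N)^{3/10})$. Theorem~\ref{thm:upper} with $q=1$ shows that $L=O(\log N)$ tolerates a small fixed fraction. The oversampling factor needed to survive such a fraction is therefore $\Theta(\log N)$ for full-rate filter banks, compared with $O(1)$ for Gaussian matrices. Thus a weakness of the kind noted in~\cite{DLBB} for uniform sampling is shared by every full-rate bank with $o(\log N)$ channels.

For a Toeplitz matrix with $M\le N$ and fixed $\delta$, part (a) says that democracy forces $\min\{K,D\}=O(M/(\log M)^{3/10})$. Part (b) gives the same bound on $K$ from the RIP alone once $N\ge C_1M$. Gaussian matrices reach $K$ of order $M/\log(eN/M)$. Consequently, no Toeplitz matrix, random or designed, attains the Gaussian order when $N\ge C_1M$ and $\log(N/M)=o((\log M)^{3/10})$.

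\subsection{Related methods and limitations}

The closest precedent for the lower bound is Bourgain's observation that a dense set of $N$ Walsh characters contains a coset of a subgroup of size about $\log N$, and so spans a concentrated function; see~\cite{Tal98,GMPT}. Subgroups also underlie the lower bounds for randomly subsampled Fourier and Hadamard matrices~\cite{BaLM,BLLMR}. In place of subgroups we use Szemer\'edi's density form of the Hilbert cube lemma~\cite{Sz} and Riesz products. Both tools are classical. The additional step is Lemma~\ref{lem:resp}, which makes them applicable to noncyclic filters with arbitrary gains and sampling times.

In the upper bound, Lemma~\ref{lem:comp} adapts the usual proof of Chevet's inequality. Treating coefficients in decreasing order of size is familiar from~\cite{Bou}. Controlling a data-dependent choice by its information content follows~\cite{RZ}, and a multiscale form of that idea appears in~\cite{AAV}.

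Our two bounds match only in the proportional regime, and we do not know the best exponent to replace $10/3$. Part (a) gives nothing when $K/n$ or $D/M$ is below order $(\log n)^{-3/10}$. In particular, it does not rule out that one filter is optimal for much sparser signals. Sparsity here is in the time domain, although the basis is irrelevant when $K=N$. Lastly, some limit on the sampling times is essential, since one very long filter sampled every $N$ steps can realize any matrix. Sampling over $m$ signal lengths is covered by Definition~\ref{def:filter} with $mL$ filters.

\section{Theorems}\label{sec:thms}

We first prove the two results used in Theorem~\ref{thm:lower}. Let $n\ge4$. Before normalization, the window $w$ is at least $1/2$ at $n/8$ or more integers. Hence $w$ is supported in $(n/4,3n/4)$ and
\begin{equation}\label{eq:w}
0\le w(k)\le6n^{-1/2},\qquad|w(k)-w(k')|\le24n^{-3/2}|k-k'| .
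\end{equation}

\begin{lemma}\label{lem:resp}
Let $\Psi$ have the form \eqref{eq:block} with $\|\Psi\|_F^2\le2n$, and let $Q\ge4$ be an integer. There is a subspace $V$ of dimension at most $QL$, not depending on the filters, for which the responses \eqref{eq:resp} satisfy \eqref{eq:V}.
\end{lemma}

\begin{proof}
By Parseval's identity and \eqref{eq:w}, $\int_0^1\|v_\theta\|_2^2\,d\theta=\sum_{i,k}\psi_{ik}^2w(k)^2\le72$.

Divide $[0,n)$ into $Q$ equal half-open intervals, and let $\tau_i$ be the least integer in the interval containing $s_i$. Define $\tilde v_\theta(i)$ as in \eqref{eq:resp}, but with $w(k-s_i+\tau_i)$ in place of $w(k)$. Since $0\le s_i-\tau_i<n/Q$, the same calculation gives
\[
\int_0^1\|v_\theta-\tilde v_\theta\|_2^2\,d\theta\le\frac{24^2}{Q^2n}\|\Psi\|_F^2\le\frac{1152}{Q^2}.
\]
The shifted window is still supported in $[0,n)$, so we may sum over all $k\in\Z$. Substituting $t=s_i-k$ yields
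\[
\tilde v_\theta(i)=\sum_{l=1}^La_{il}\sum_{t\in\Z}g'_l(t)\,w(\tau_i-t)\chi(-\theta t).
\]
The inner sum depends on $i$ only through $\tau_i$, which takes at most $Q$ values $\tau$. Hence $\tilde v_\theta$ lies in the span $V$ of the at most $QL$ vectors $(a_{il}\mathbf 1\{\tau_i=\tau\})_{i\le M}$.
\end{proof}

The next theorem shows that every large set of frequencies carries a function that is concentrated on a small part of the window.

\begin{theorem}\label{thm:cube}
Let $A\subset\R/\Z$ have measure $|A|\ge e^{-b}$, where $b\ge1$. There is a random finite sum $f(t)=\sum_m\alpha_m\chi(\theta_mt)$, with fixed $\theta_m\in A$ and with $\E\,\alpha_m\bar\alpha_{m'}=0$ for $m\ne m'$, that satisfies \eqref{eq:f}.
\end{theorem}

\begin{proof}
If $\log n<20b$, a single tone from $A$ suffices. Otherwise let $d\ge1$ be the largest integer with $2^d\le(\log n)/(10b)$. Put
\[
F(\theta)=\sum_kw(k)^2\chi(\theta k),\qquad \Omega=\{\theta:|F(\theta)|>2^{-d-1}\}.
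\]
The set $\Omega$ is symmetric, and $|\Omega|\le144\cdot4^d/n$ because $\int|F|^2=\sum_kw(k)^4\le36/n$. Let $p_j=2(e^{-b}/2)^{2^j}$, so that $p_0=e^{-b}$ and $p_{j-1}^2=2p_j$. Our choice of $d$ gives $\log144+d\log12+2^d(b+\log2)\le\log n$, and hence $3^d|\Omega|<p_d$.

Starting from $A_0=A$, we choose $h_1,\dots,h_d$ so that $A_j=A_{j-1}\cap(A_{j-1}-h_j)$ has measure at least $p_j$. At step $j$ we forbid every $h$ for which $h+\sum_{i<j}\epsilon_ih_i\in\Omega$ for some $\epsilon_i\in\{-1,0,1\}$. The forbidden set has measure less than $p_j$, whereas
\[
\int_0^1|A_{j-1}\cap(A_{j-1}-h)|\,dh=|A_{j-1}|^2\ge2p_j .
\]
The integrand is at most $1$, so a suitable $h_j$ exists. Pick $\theta_0\in A_d$. Then $\theta_0+\sum_{j\in J}h_j\in A$ for every $J\subset\{1,\dots,d\}$. Moreover, by the symmetry of $\Omega$, we have $\sum_j\epsilon_jh_j\notin\Omega$ for every nonzero $\epsilon\in\{-1,0,1\}^d$.

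Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on the unit circle, and define
\[
f(t)=\chi(\theta_0t)\prod_{j=1}^d\frac{1+\zeta_j\chi(h_jt)}{\sqrt2}.
\]
Its frequencies lie in $A$. Its coefficients $2^{-d/2}\prod_{j\in J}\zeta_j$ are orthogonal, and their squared moduli sum to $1$. Expanding $|f|^2$ and using $F(0)=1$ and $\sum_\epsilon2^{-\|\epsilon\|_1}=2^d$, we obtain
\[
\|wf\|_2^2=\sum_{\epsilon\in\{-1,0,1\}^d}2^{-\|\epsilon\|_1}\Big(\prod_j\zeta_j^{\epsilon_j}\Big)F\Big(\sum_j\epsilon_jh_j\Big)\ge1-2^d\,2^{-d-1}=\frac12 .
\]
Finally, $\E|1+\zeta_1|=4/\pi$ and $8/\pi^2<2^{-3/10}$. Thus for every $t$,
\[
\E|f(t)|=(8/\pi^2)^{d/2}\le2^{-3d/20}\le(20b/\log n)^{3/20}\le2(b/\log n)^{3/20}.\qedhere
\]
\end{proof}

We now prove the estimates used in Theorem~\ref{thm:upper}. Cut $x\in\R^{nq}$ into consecutive pieces $x(s)\in\R^q$ indexed by $s\in\Z_n$, and write
\[
\hat x_\omega=n^{-1/2}\sum_sx(s)\chi(-\omega s/n),\qquad\omega\in\Z_n.
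\]
We use the same notation on $\R^{nL}$. Complex spaces are regarded as real Euclidean spaces. In particular, a standard Gaussian vector has independent $\mathcal N(0,1)$ real and imaginary parts. The map $x\mapsto\hat x$ is an isometry, and its adjoint is the contraction
\[
(Tz)(s)=n^{-1/2}\operatorname{Re}\sum_\omega z_\omega\chi(\omega s/n).
\]
For a bounded set $X$, define
\[
W(X)=\E\sup_{x\in X}\ \sup_{\rho\ge0,\ \|\rho\|_2\le1}\ \sum_\omega\rho_\omega\ip{\xi_\omega}{\hat x_\omega},
\]
where the $\xi_\omega$ are independent standard Gaussian vectors. Let $\Sigma_K$ be the set of $K$-sparse vectors in the unit ball. The following theorem says that the freedom to choose the weights $\rho$ costs only an additive term of order $\sqrt{\log(2n)}$.

\begin{theorem}\label{thm:width}
For $\Sigma_K\subset\R^{nq}$ we have
\[
W(\Sigma_K)\le7\sqrt{\frac Kn\log\frac{enq}K}+7\sqrt{\log(2n)} .
\]
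\end{theorem}

\begin{proof}
We use Talagrand's transportation inequality~\cite{Tal96}. Let $U$ have an absolutely continuous law $\mu$, and let $\gamma$ be the standard Gaussian law on the same space. Then there is a function $\tilde U$ of $U$ with law $\gamma$ such that $\E\|U-\tilde U\|_2^2\le2\,\mathrm{KL}(\mu\|\gamma)$, where $\mathrm{KL}$ denotes relative entropy. One may take the map that matches conditional quantiles one coordinate at a time, which depends measurably on $\mu$.

For fixed $x$ and $\xi$, the best $\rho$ is proportional to the positive parts of $\ip{\xi_\omega}{\hat x_\omega}$. Choose $J$ with $4^J\ge4n$. Discard the weights below $2^{-J}$, whose squares sum to at most $1/4$, and round the others down to powers of two. This keeps at least $3/8$ of the value. Therefore
\begin{equation}\label{eq:dyadic}
W(\Sigma_K)\le\frac83\,\E\max_{S_0,\dots,S_J}\ \sup_{x\in\Sigma_K}\Big\langle x,\sum_{j=0}^J2^{-j}T\xi_{S_j}\Big\rangle .
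\end{equation}
Here the $S_j\subset\Z_n$ are disjoint sets with $\sum_j4^{-j}|S_j|\le1$, and $\xi_S$ is $\xi$ with the frequencies outside $S$ set to zero. From now on, let $S_0,\dots,S_J$ be the maximizing sets, with ties broken in a fixed order.

Let $\mathcal F_j$ be generated by $S_0,\dots,S_j$ and $\xi_{S_0},\dots,\xi_{S_{j-1}}$, and let $\mu_j$ be the conditional law of $(\xi_\omega)_{\omega\in S_j}$ given $\mathcal F_j$. Given a value of $(S_0,\dots,S_j)$ that has probability $p$, the law of $\xi$ has relative entropy $\log(1/p)$. The chain rule then gives
\[
\E\,\mathrm{KL}(\mu_j\|\gamma)\le H(S_0,\dots,S_j)\le\sum_{i\le j}\big(1+\E|S_i|\log n\big),
\]
where $H$ is the Shannon entropy. The last step compares the law of each $S_i$ with the distribution $n^{-|S|}(1+1/n)^{-n}$ on subsets of $\Z_n$.

Apply the transportation inequality conditionally on $\mathcal F_j$. We obtain a vector $\tilde\xi^{(j)}$ that is determined by $\mathcal F_j$ and $\xi_{S_j}$, is zero outside $S_j$, and is standard Gaussian on $S_j$ given $\mathcal F_j$. We split the sum in \eqref{eq:dyadic} as $Z+Z'$, where
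\[
Z=\sum_j2^{-j}T\tilde\xi^{(j)},\qquad Z'=T\sum_j2^{-j}\big(\xi_{S_j}-\tilde\xi^{(j)}\big).
\]
The terms in the second sum have disjoint supports, so
\begin{equation}\label{eq:drift}
\E\|Z'\|_2^2\le2\sum_j4^{-j}\sum_{i\le j}\big(1+\E|S_i|\log n\big)
\le\frac83\Big(\frac43+\log n\Big)\le\frac{16}3\log(2n).
\end{equation}

Now fix a coordinate $Z_k$. Given $\mathcal F_j$, its $j$th term is centered Gaussian with variance $4^{-j}|S_j|/n$, and all earlier terms and their variances are known. The variances always sum to at most $1/n$. Successive conditioning thus gives $\E e^{\lambda Z_k}\le e^{\lambda^2/(2n)}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,n/2)$ yields $\E e^{nZ_k^2/4}\le\sqrt2$. By Jensen's inequality,
\begin{equation}\label{eq:noise}
\E\sup_{x\in\Sigma_K}\ip xZ^2=\E\max_{|I|=K}\sum_{k\in I}Z_k^2
\le\frac{4K}n\log\Big(\frac1K\sum_k\E e^{nZ_k^2/4}\Big)\le\frac{4K}n\log\frac{enq}K .
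\end{equation}
Substituting \eqref{eq:drift} and \eqref{eq:noise} into \eqref{eq:dyadic} completes the proof.
\end{proof}

A Gaussian filter bank acts by $(\Phi x)(s)=\sum_{s'}B_{s-s'}x(s')$, where the $B_s\in\R^{L\times q}$ have independent $\mathcal N(0,1/M)$ entries. Consequently $(\widehat{\Phi x})_\omega=G_\omega\hat x_\omega$, where $G_\omega=\sum_sB_s\chi(-\omega s/n)$. Since $B\mapsto G/\sqrt n$ is an isometry and $n/M=1/L$, any fixed complex matrices $U_\omega$ satisfy
\begin{equation}\label{eq:var}
\E\Big(\sum_\omega\ip{U_\omega}{G_\omega}\Big)^2\le\frac1L\sum_\omega\|U_\omega\|_F^2 .
\end{equation}
We combine this with the Sudakov--Fernique inequality~\cite[Theorem 7.2.11]{Ver}: if the increments of one centered Gaussian process have variances at most those of another, then its expected supremum is at most that of the other.

\begin{lemma}\label{lem:comp}
If $X\subset\R^N$ and $Y\subset\R^M$ lie in the unit balls, then a Gaussian filter bank satisfies
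\[
\E\sup_{x\in X,\,y\in Y}\ip y{\Phi x}\le\frac3{\sqrt L}\big(W(X)+W(Y)\big).
\]
\end{lemma}

\begin{proof}
Let $u=(a,b)$ and $u'=(a',b')$ in $\C^L\times\C^q$ have norms $r$ and $r'$. Then
\[
\ip{ru-r'u'}{u-u'}=r^3+r'^3-(r+r')\ip u{u'}\ge\tfrac12(r+r')\|u-u'\|_2^2 ,
\]
and so
\[
\|ab^*-a'b'^*\|_F\le(r+r')\|u-u'\|_2\le2\|ru-r'u'\|_2 .
\]
Now $\ip y{\Phi x}=\sum_\omega\ip{\hat y_\omega\hat x_\omega^*}{G_\omega}$. By \eqref{eq:var}, the increments of this process are dominated by those of
\[
\frac2{\sqrt L}\sum_\omega r_\omega\big(\ip{\xi_\omega}{\hat x_\omega}+\ip{\xi'_\omega}{\hat y_\omega}\big),\qquad r_\omega=\|(\hat y_\omega,\hat x_\omega)\|_2,
\]
where $\xi$ and $\xi'$ are independent standard Gaussian vectors. Since $\sum_\omega r_\omega^2\le2$ and $2\sqrt2\le3$, the Sudakov--Fernique inequality gives the claim.
\end{proof}

\begin{theorem}\label{thm:mean}
For a Gaussian filter bank, set
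\[
\eta=\sqrt{\frac KM\log\frac{eN}K}+\sqrt{\frac{\log(2n)}L},\qquad
\eta'=\sqrt{\frac DM\log\frac{eM}D}+\sqrt{\frac{\log(2n)}L}.
\]
If $\eta\le1/84$, then the quantities in \eqref{eq:sig} satisfy $\E\Delta\le336\eta$ and $\E\sigma\le21(\eta+\eta')$. Both are $L^{-1/2}$-Lipschitz functions of the standard Gaussian vector $\sqrt M\,B$.
\end{theorem}

\begin{proof}
The matrix $\Phi$ is linear in $B$, and for a unit vector $x$ we have $\|\Phi x\|_2^2\le\sum_\omega\|G_\omega\|_F^2=\|\sqrt MB\|_2^2/L$. This proves the Lipschitz claim. The bound on $\E\sigma$ follows from Lemma~\ref{lem:comp} and Theorem~\ref{thm:width}, applied to $\Sigma_K\subset\R^{nq}$ and $\Sigma_D\subset\R^{nL}$.

It remains to bound the mean of $\delta_K=\sup_{x\in\Sigma_K}\big|\|\Phi x\|_2^2-\|x\|_2^2\big|$, since $\Delta\le\delta_K$. Let $\Phi'$ be an independent copy of $\Phi$. Then $\E\|\Phi'x\|_2^2=\|x\|_2^2$, and $(\Phi\pm\Phi')/\sqrt2$ are again independent copies of $\Phi$. By Jensen's inequality,
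\[
\E\delta_K\le\E\sup_{x\in\Sigma_K}\big|\|\Phi x\|_2^2-\|\Phi'x\|_2^2\big|
=2\,\E\sup_{x\in\Sigma_K}|\ip{\Phi x}{\Phi'x}| .
\]
Let $m=\sup_{x\in\Sigma_K}\|\Phi'x\|_2$, so that $\E m\le1+\E\delta_K$. Conditioning on $\Phi'$ and applying Lemma~\ref{lem:comp} with $Y=\Phi'\Sigma_K/m$ gives
\begin{equation}\label{eq:self}
\E\delta_K\le\frac6{\sqrt L}\Big((1+\E\delta_K)\,W(\Sigma_K)+\E\,W(\Phi'\Sigma_K)\Big).
\end{equation}

The last term is the expected supremum over $(\rho,x)$ of $\sum_\omega\ip{\xi_\omega(\rho_\omega\hat x_\omega)^*}{G'_\omega}$, where $\xi_\omega\in\C^L$. We now condition on $\xi$ instead. By \eqref{eq:var}, the increments of this process are dominated by those of the process defining $W(\Sigma_K)$, multiplied by $\max_\omega\|\xi_\omega\|_2/\sqrt L$. Gaussian concentration and $L\ge\log n$ give
\[
\E\max_\omega\|\xi_\omega\|_2\le\sqrt{2L}+\sqrt{2\log n}\le3\sqrt L .
\]
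Hence $\E\,W(\Phi'\Sigma_K)\le3W(\Sigma_K)$. By Theorem~\ref{thm:width}, $W(\Sigma_K)\le7\eta\sqrt L$, so \eqref{eq:self} becomes $\E\delta_K\le42\eta\,(4+\E\delta_K)$. As $\E\delta_K$ is finite and $42\eta\le1/2$, we conclude that $\E\delta_K\le336\eta$.
\end{proof}

\end{document}
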